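# Shadowing between the EM and EM Gradient Algorithms at Degenerate Stationary Points

Claude

*Autonomous unpublished manuscript*

SUMMARY

The EM gradient algorithm replaces the M-step of the EM algorithm by one Newton step. Lange (1995) showed that the two algorithms share a linear rate of convergence at a maximum with negative definite Hessian. We remove the condition on the Hessian of the log-likelihood and compare the iterates themselves. Suppose that the log-likelihood is real analytic and that the E-step surrogate is smooth with negative definite Hessian. If a sequence of either algorithm converges to an interior stationary point, and not superlinearly, then its tail is followed by a sequence of the other algorithm to within a vanishing fraction of one step. The limit may be degenerate, non-isolated or a saddlepoint. More generally, in smooth models we allow arbitrary M-step errors of order $\nu>1$ in the score, provided that the sequence converges like $O(n^{-\gamma})$ with $\gamma>0$ and $(\nu-1)(1+\gamma)>1$. This threshold is sharp. Hence the second-order accuracy of one Newton step is the least that suffices for all analytic models.

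*Keywords*: CONVERGENCE; HARDY FIELD; INEXACT M-STEP; MAXIMUM LIKELIHOOD; SHADOWING; SINGULAR INFORMATION

## 1. INTRODUCTION

The EM algorithm (Dempster *et al.*, 1977) increases a log-likelihood $L(\theta)$ by maximizing a surrogate $Q(\theta|\theta^n)$, the conditional expectation of the complete data log-likelihood. Write $M(\theta^n)$ for the maximizer. When it is unavailable, Lange (1995) proposed the EM gradient map

$$N(\theta)=\theta-\mathrm d^{20}Q(\theta|\theta)^{-1}\,\mathrm dL(\theta).$$

Here $\mathrm dL$ is the score and $\mathrm d^{20}Q$ is the Hessian of $Q$ in its first argument. The maps $M$ and $N$ have the same differential at a stationary point $\theta^\infty$. When $\mathrm d^2L(\theta^\infty)$ is negative definite, they therefore have the same linear rate. This is proposition 1 of Lange's paper.

When $\mathrm d^2L(\theta^\infty)$ is singular, the differential has the eigenvalue 1 and no longer determines the behaviour of the iterates. Unidentifiable models and overfitted mixtures are familiar examples (Dwivedi *et al.*, 2020). Later work gives exact geometric rates (Douc and Le Corff, 2023), fast convergence to regular manifolds of optima (Rebjock and Boumal, 2023) and upper bounds for inexact M-steps (Kunstner *et al.*, 2021). For analytic $L$, the Łojasiewicz inequality gives convergence at a polynomial rate (Absil *et al.*, 2005; Attouch and Bolte, 2009). These results bound each algorithm separately. Orvieto and Lucchi (2019) do pair orbits, those of gradient descent and of the gradient flow, under convexity or hyperbolicity assumptions.

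We pair EM and EM gradient sequences without such assumptions on $L$. For analytic $L$ and any $\varepsilon>0$, a sequence $\theta^n$ of one algorithm that converges, but not superlinearly, has a partner $\phi^n$ from the other with

$$|\phi^n-\theta^n|\le|\theta^{n+1}-\theta^n|\,|\theta^n-\theta^\infty|^{1-\varepsilon} \tag{1}$$

for all large $n$. The partners have asymptotically equal errors, and their log-likelihoods interlace.

The obstacle is that small eigenvalues of $\mathrm d^2L(\theta^n)$ might oscillate along the sequence. For analytic gradient flows, the limiting direction was established by Kurdyka *et al.* (2000), and the exact rate by Choi and Hung (2024), who also allow certain perturbations. Ding (2026) and Do *et al.* (2026) recently proved non-oscillation. Their theorems concern exact solutions of a differential equation, whereas our sequences are discrete and carry arbitrary errors. We prove the approximation that we need using the theory of Hardy fields of Aschenbrenner *et al.* (2017, 2023, 2024). Three devices in that proof also appear in Ding (2026): levels that can be crossed in only one direction, normal coordinates around a graph of least dimension, and uniform derivative bounds obtained from definable sections.

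Section 2 shows by example what cannot be improved. Section 3 proves the main result, apart from the approximation theorem, which occupies Section 4. Section 5 treats arbitrary starting points.

## 2. EXAMPLES

### 2.1. *A Degenerate Maximum*

Let $p\ge4$ be even and $-1<\theta<2$. One draw is made from three cells, the first two having probabilities $(1+\theta)e^{-\theta^p}/6$ and $(2-\theta)e^{-\theta^p}/6$. We observe only that the draw fell in one of these two. Up to constants, $L(\theta)=-\theta^p$ and

$$Q(\theta|\phi)=-\theta^p+\frac{1+\phi}{3}\ln(1+\theta)+\frac{2-\phi}{3}\ln(2-\theta).$$

Thus $-\mathrm d^{20}Q(\theta|\theta)=\frac12-\frac14\theta+O(\theta^2)$ and $\mathrm d^{30}Q(0|0)=\frac12$. The EM step $u(\theta)=M(\theta)-\theta$ satisfies $u\sim-2p\theta^{p-1}$, and $N-M\sim-u^2/2$.

Consider a positive sequence tending to 0 with $\theta^{n+1}=M(\theta^n)+\rho_nu_n$, where $u_n=u(\theta^n)$. Suppose that the relative errors $\rho_n$ have one sign, tend to 0 and satisfy $u_n=O(\rho_n)$. Then $\theta^n$ has order $n^{-\beta}$ and $|u_n|$ has order $n^{-1-\beta}$, with $\beta=1/(p-2)$.

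For an EM sequence $\phi^n$, define the lag $\lambda_n=(\phi^n-\theta^n)/u_n$. While the lag is bounded, Taylor's theorem gives

$$\phi^{n+1}-\theta^{n+1}=\{M'(\theta^n)+O(u_n)\}\lambda_nu_n-\rho_nu_n,\qquad u_{n+1}=\{M'(\theta^n)+O(\rho_n)\}u_n .$$

Hence $\lambda_{n+1}-\lambda_n=-\rho_n\{1+o(1)+O(\lambda_n)\}$. If $\lambda_n\to0$, then $\sum\rho_n$ converges and $\lambda_n\sim\sum_{j\ge n}\rho_j$.

For the EM gradient algorithm $\rho_n\sim-u_n/2$, so $\lambda_n\sim\theta^n/2$. The exponent $1-\varepsilon$ in inequality (1) therefore cannot be raised above 1. If both algorithms start at the same small $\theta^1$, the recursion shows that the lag tends to approximately $-\theta^1/2$. The partner must in general be given its own starting point.

### 2.2. *Less Accurate M-steps*

In the same model take $\rho_n=|u_n|^{\nu-1}$ with $1<\nu<2$. If $(\nu-1)(1+\beta)\le1$, then $\sum\rho_n$ diverges and no EM sequence has vanishing lag. For every $\nu<2$ this happens when $p$ is large.

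Next freeze the Hessian of $Q$ at the maximum, so that $\theta^{n+1}=\theta^n+2\,\mathrm dL(\theta^n)$. This map has the same differential at 0 as $M$. However, $\rho_n\sim-\theta^n/2$ is not summable. Equality of differentials does not imply the equivalence studied here.

### 2.3. *No Missing Data*

Let $Q(\theta|\phi)=L(\theta)=\theta-e^\theta$. The EM algorithm reaches 0 in one step, whereas $N(\theta)\sim\theta^2/2$. The distance between the sequences is asymptotic to one whole step. Superlinear convergence must therefore be excluded.

## 3. LOCAL EQUIVALENCE OF ALGORITHMS

Throughout, the parameter domain is open and convex, $L$ and $Q$ are $C^\infty$, and $\mathrm d^{20}Q$ is negative definite. The only other property of the E-step that we use is that $L(\theta)-Q(\theta|\phi)$ is smallest at $\theta=\phi$.

Let $\theta^\infty$ be a stationary point of $L$. Near it, $M$ is smooth by the implicit function theorem, and

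$$\mathrm dL(\theta)=\Gamma(\theta)\{M(\theta)-\theta\},\qquad \Gamma(\theta)=-\int_0^1\mathrm d^{20}Q\big(\theta+s\{M(\theta)-\theta\}\,\big|\,\theta\big)\,\mathrm ds. \tag{2}$$

A map $T$ has *order* $\nu$ if it is continuous near $\theta^\infty$ and $T=M+O(|\mathrm dL|^\nu)$. A sequence has order $\nu$ if $\theta^{n+1}=M(\theta^n)+O(|\mathrm dL(\theta^n)|^\nu)$; its errors are otherwise arbitrary. By equation (2), $N$ has order 2. Taking $j$ Newton steps gives order $2^j$.

Convergence is *superlinear* if $|\theta^{n+1}-\theta^\infty|=o(|\theta^n-\theta^\infty|)$. This includes sequences that are eventually constant.

*Proposition 1.* Let $\nu>1$ and $\gamma>0$ satisfy $(\nu-1)(1+\gamma)>1$. Let $\theta^n=\theta^\infty+O(n^{-\gamma})$ be a sequence of order $\nu$ that does not converge superlinearly, and let $T$ be a map of order $\nu$. For every $\varepsilon>0$ there are $n_0$ and a sequence $\phi^{n+1}=T(\phi^n)$, $n\ge n_0$, with

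$$|\phi^n-\theta^n|\le|\theta^{n+1}-\theta^n|^{\nu-1}\,|\theta^n-\theta^\infty|^{1-\varepsilon}. \tag{3}$$

The proof needs two tools. The first is a form of the classical Perron argument for shadowing.

*Proposition 2.* For $n\ge n_0$ let $w_n,h_n>0$. Let $T_n$ be continuous on the cube $\max_j|e_j|\le w_n$ and satisfy $|T_n(e)_j-a_{jn}e_j|\le h_n$ there. Suppose that for each $j$ either $|a_{jn}|w_n\le w_{n+1}-h_n$ for all $n$, or $|a_{jn}|w_n\ge w_{n+1}+h_n$ for all $n$. Then some sequence $e^{n+1}=T_n(e^n)$ stays in the cubes.

*Proof.* Define a map $e\mapsto\tilde e$ on the product of the cubes. For $j$ of the first kind put $\tilde e^{n_0}_j=0$ and $\tilde e_j^{n+1}=T_n(e^n)_j$. For $j$ of the second kind put

$$\tilde e_j^n=\{e_j^{n+1}-T_n(e^n)_j+a_{jn}e^n_j\}/a_{jn}.$$

This map is continuous in the product topology and sends the product into itself. The Schauder–Tychonoff theorem provides a fixed point, which is the required sequence. □

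A *Hardy field* is a field of germs of real functions at $t=+\infty$ that is closed under differentiation. Its elements are eventually monotone and obey l'Hôpital's rule. In particular, bounded elements have derivative $o(1/t)$. By Zorn's lemma, fix a Hardy field $K\supset\mathbb R(t)$ that is maximal among those whose elements are differentially algebraic over $\mathbb R$. It is real closed and is closed under integration and exponentiation. The second tool is proved in Section 4.

*Proposition 3.* Let $0<\gamma\le1$, $1<\nu\le2$ and $2\kappa=(\nu-1)(1+\gamma)-1>0$. Let $f$ be a polynomial on $\mathbb R^m$, and let $B$ be a polynomial matrix with $B(0)=\mathrm{Id}$. Suppose that a continuous, piecewise $C^1$ curve $a(t)$ satisfies $a,\dot a=O(t^{-\gamma})$ and

$$B(a)\dot a=\nabla f(a)+O(|\dot a|^\nu+t^{-4}).$$

Then $a-p=O(t^{-1-\gamma-\kappa})$ for some $p\in K^m$.

*Proof of proposition 1.* Choose affine coordinates in which $\theta^\infty=0$, $\Gamma(0)=\mathrm{Id}$ and $D=\mathrm dM(0)=\mathrm{Id}+\mathrm d^2L(0)$ is diagonal. The minimum property of $L-Q$ makes $D$ positive semidefinite. Put $v_n=\theta^{n+1}-\theta^n$. By equation (2), $|v_n|\sim|\mathrm dL(\theta^n)|$. Moreover $v_n\ne0$ for large $n$, since otherwise the sequence becomes constant. Subtracting consecutive updates gives $v_{n+1}=Dv_n+o(|v_n|)$.

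Following Poincaré, split $v_n$ into its parts above and below a gap in the spectrum of $D$. If the ratio of their norms exceeds a fixed positive number at arbitrarily late times, the gap forces it to tend to infinity. Otherwise it tends to 0. Applying this at every gap gives an eigenvalue $\omega$ with

$$v_{n+1}=\omega v_n+o(|v_n|).$$

Clearly $\omega\le1$.

*The case $\omega<1$.* Summation gives $\theta^n=-v_n/(1-\omega)+o(|v_n|)$. Since convergence is not superlinear, $\omega>0$. Take $w_n=|v_n|^\alpha$, where $\max(1,\nu-\varepsilon)<\alpha<\nu$ and $\omega^\alpha$ is not an eigenvalue of $D$. For $e=O(w_n)$,

$$T(\theta^n+e)-\theta^{n+1}=De+o(w_n).$$

Proposition 2, with $h_n$ a small multiple of $w_n$, gives inequality (3).

*The case $\omega=1$: reduction to a curve.* Write $\theta=(a,b)$ so that $D=\mathrm{diag}(\mathrm{Id},D_1)$, where 1 is not an eigenvalue of $D_1$. Then

$$|v_n|\sim|a_{n+1}-a_n|=O(|\theta^n|^2+|v_n|^\nu).$$

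Hence $v_n=O(|\theta^n|^2)$, and so $|\theta^n|\ge c/n$ for some $c>0$. In particular $\gamma\le1$.

Fix an integer $l\ge4/\gamma$. There are a polynomial graph $\iota(a)=(a,g(a))$ and a polynomial vector field $X$, with $g,X=O(|a|^2)$, such that

$$M(\iota(a))=\iota(\psi_1(a))+O(|a|^l),$$

where $\psi_s$ is the flow of $X$. Indeed, in degree $j$ the unknown terms enter this equation as $X_j$ and $(\mathrm{Id}-D_1)g_j$.

Put $\nu_0=\min(\nu,2)$ and $\eta_n=|v_n|^{\nu_0}+n^{-4}$, so that $\eta_{n+1}/\eta_n\to1$. The bounded sequence $d_n=b_n-g(a_n)$ satisfies $d_{n+1}=\{D_1+o(1)\}d_n+O(\eta_n)$. Solve forwards for eigenvalues below 1 and backwards for those above 1. For some $\varrho<1$ this gives

$$|d_n|\le C\varrho^n+C\sum_j\varrho^{|n-j|}\{\eta_j+o(|d_j|)\},$$

whence $d_n=O(\eta_n)$. Consequently $a_{n+1}=\psi_1(a_n)+O(\eta_n)$. On $[n,n+1]$ define

$$a(t)=\psi_{t-n}(a_n)+(t-n)\{a_{n+1}-\psi_1(a_n)\}.$$

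Then $\dot a=X(a)+O(\eta_n)$. Since $\mathrm dX(0)=0$, we also have $\dot a=a_{n+1}-a_n+o(|v_n|)+O(\eta_n)$. Thus $\dot a=O(t^{-\gamma})$ and $\eta_n=O(|\dot a|^{\nu_0}+t^{-4})$.

With $*$ denoting transpose, equation (2) gives

$$\nabla(L\circ\iota)(a)=\Big[\mathrm d\iota(a)^*\,\Gamma(\iota(a))\int_0^1\mathrm d(\iota\circ\psi_s)(a)\,\mathrm ds\Big]X(a)+O(|a|^l).$$

The matrix in brackets is the identity at 0. Replace it and $L\circ\iota$ by Taylor polynomials of degree $l$, and apply proposition 3 with $\nu_0$. The resulting $p$ has derivative $O(t^{-1-\gamma})$. Therefore $v_n=O(n^{-1-\gamma})$ and $d_n=O(n^{-2-\gamma})$. The vector $P=\iota(p)$ has entries in $K$, and

$$\theta^n=P(n)+O(n^{-1-\gamma-\kappa}). \tag{4}$$

It follows that $|\theta^n|=n^{-\beta+o(1)}$ for some $\beta\in[\gamma,1]$. By increasing $\gamma$ towards $\beta$ and repeating the construction, we may assume that $\gamma+\kappa>\beta$. L'Hôpital's rule gives $tP'=-\beta P+o(|P|)$. Equation (4) now implies that $|v_n|=n^{-1-\beta+o(1)}$.

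*The case $\omega=1$: construction of the partner.* By equation (2), $\mathrm dM=\mathrm{Id}+\Gamma^{-1}\mathrm d^2L+O(|\mathrm dL|)$. Evaluate Taylor polynomials of $\Gamma$ and $\mathrm d^2L$ of degree $l$ at $P$. This gives two symmetric matrices over the real closed field $K$, the first tending to the identity. Some matrix $W$ over $K$ reduces them by congruence to $\mathrm{Id}$ and $\mathrm{diag}(\sigma_j)$. Both $W$ and $W^{-1}$ are bounded, so $W(n+1)-W(n)=o(1/n)$. Hence

$$W(n+1)^{-1}\,\mathrm dM(\theta^n)\,W(n)=\mathrm{diag}\{1+\sigma_j(n)\}+o(1/n).$$

Each $t\sigma_j$ has a limit in $[-\infty,\infty]$. Choose $\alpha$, different from every $-\lim t\sigma_j$, with

$$\max\{1+\beta,\ \nu(1+\beta)-1-\varepsilon\beta\}<\alpha<\nu(1+\beta)-1 .$$

This is possible because $(\nu-1)(1+\beta)>1$. Put $w_n=n^{-\alpha}$. Then $w_n=o(|v_n|)$ and $w_n^2+|v_n|^\nu=o(w_n/n)$. For $e=O(w_n)$ we obtain

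$$W(n+1)^{-1}[T\{\theta^n+W(n)e\}-\theta^{n+1}]=\mathrm{diag}\{1+\sigma_j(n)\}\,e+o(w_n/n).$$

The numbers $1+\sigma_j(n)$ have non-negative limits, and

$$\{1+\sigma_j(n)\}w_n-w_{n+1}=\{n\sigma_j(n)+\alpha+o(1)\}w_n/n .$$

Proposition 2 applies with $h_n$ a small multiple of $w_n/n$. It gives $\phi^n-\theta^n=O(n^{-\alpha})$, which implies inequality (3). □

The proof shows that superlinear convergence without termination requires $D$ to be singular, that is, a singular missing information matrix. For analytic likelihoods the assumption on the rate is automatic.

*Proposition 4.* Let $L$ be real analytic near $\theta^\infty$ and let $\nu\ge2$. The conclusion of proposition 1 holds for every sequence of order $\nu$ that converges to $\theta^\infty$, but not superlinearly. If $\varepsilon<1$, then for large $n$

$$L(\theta^{n-1})<L(\phi^n)<L(\theta^{n+1}).$$

*Proof.* In the coordinates above, $\mathrm d^2L(0)\ge-\mathrm{Id}$. Taylor's theorem and equation (2) give $L(\theta^{n+1})-L(\theta^n)\ge|v_n|^2/3$ near 0. Put $g_n=L(0)-L(\theta^n)$. The Łojasiewicz inequality states that $|\mathrm dL|\ge c|L-L(0)|^\vartheta$ near 0, for some $c>0$ and $\vartheta\in(\frac12,1)$. As in Absil *et al.* (2005) and Attouch and Bolte (2009), it follows that

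$$g_n-g_{n+1}\ge c_1g_n^{2\vartheta},\qquad |v_n|\le C(g_n^{1-\vartheta}-g_{n+1}^{1-\vartheta}). \tag{5}$$

Thus proposition 1 applies with $\gamma=(1-\vartheta)/(2\vartheta-1)$. Finally $L(\phi^n)-L(\theta^n)=o(|v_n|^2)$ and $v_n=O(|v_{n-1}|)$, which gives the interlacing. □

## 4. REGULARITY OF SLOW SEQUENCES

We now prove proposition 3. We first show that the error of an insufficiently accurate approximation from $K$ has a leading term in $K$. We then show that some approximation attains the required accuracy. Symbols outside the statement of proposition 3 are reused freely.

### 4.1. *Algebraic Preliminaries*

In a real closed field $k\supset\mathbb R$, write $a\preceq b$ if $|a|\le C|b|$ for some real $C$. Write $a\prec b$ if $a/b$ is infinitesimal, and $a\asymp b$ if $a\preceq b\preceq a$. An element is *bounded* if it is $\preceq1$. The real closure of $k(x)$ is denoted by $k\langle x\rangle$.

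*Definable* means semialgebraic over the field concerned. We use cell decomposition, definable choice and Tarski's transfer principle (van den Dries, 1998). A non-zero element of an extension is *new* over $k$ if it is not $\asymp$ to an element of $k$. An extension without new elements is *immediate*. We need four facts.

(F1) For definable $g$ of one variable there are a finite set $S$ and a real $C$ with $|\mathrm dg/\mathrm dx|\le C|g(x)|/\mathrm{dist}(x,S)$. Both $C$ and the size of $S$ are bounded in definable families. Indeed, by the preparation theorem (van den Dries and Speissegger, 2002), $g$ is piecewise within a factor 2 of $a|x-x_0|^l$, with $l$ rational. Refining the pieces to make $\mathrm dg/\mathrm dx$ monotone gives the bound.

(F2) Let $\rho>0$ be new over $k$. Every non-zero $w\in k\langle\rho\rangle$ is $\asymp a\rho^l$, with $a\in k$ and $l$ rational. Also $w=w_0+w_1$, with $w_0\in k$ and $w_1$ zero or new. Otherwise, factoring polynomials would show that $k\langle w\rangle=k\langle\rho\rangle$ is immediate. It follows that $w_1\preceq w-a$ for all $a\in k$. By (F1), $\rho\,\mathrm dw/\mathrm d\rho\preceq w_1$.

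(F3) If a definable function takes its values in a proper convex additive subgroup of $k$, then so does the supremum of its modulus. This holds because a positive supremum is at most twice some value of the modulus.

(F4) No real closed field $k\supsetneq K$ of finite transcendence degree over $K$ has a derivation that extends that of $K$, has constants $\mathbb R$, and is positive on positive infinite elements.

Fact (F4) combines two theorems. A Hardy field with no proper differentially algebraic Hardy field extension is Liouville closed, $\omega$-free and newtonian (Aschenbrenner *et al.*, 2023, 2024). An $H$-field with these properties has no proper differentially algebraic $H$-field extension with the same constants (Aschenbrenner *et al.*, 2017, theorem 16.0.3).

The first part of the next result is a uniform Bochnak–Łojasiewicz inequality.

*Proposition 5.* Let $F$ be a polynomial over $k$. Let $Z$ be $k^m$ or a sphere centred at 0, and let $\nabla_Z$ be the gradient along $Z$.

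(a) There are finitely many $c_j\in k$ and a real $C$ with $\min_j|F(x)-c_j|\le C|x||\nabla_ZF(x)|$ on $Z$.

(b) Let $\delta$ be a derivation of $k$, annihilating the radius if $Z$ is a sphere. Suppose that all ratios $\delta w/w$ lie in a proper convex subgroup $\mathcal M$. Let $F^\delta$ be obtained by applying $\delta$ to the coefficients of $F$. Then for some $M_0\in\mathcal M$, $\min_j|F^\delta(x)-\delta c_j|\le M_0|x||\nabla_ZF(x)|$ on $Z$.

*Proof.* Let $\chi(e)$ be the infimum of $|x||\nabla_ZF|$ on the level $F=e$. For $\epsilon>0$ in $k$, choose definably a point $x(e)$ of this level where the product is at most $2\chi(e)+\epsilon$. Since $1=\nabla_ZF\cdot\mathrm dx/\mathrm de$ off a finite set, (F1) gives

$$\mathrm{dist}(e,S_\epsilon)\le C\{2\chi(e)+\epsilon\}.$$

The size of $S_\epsilon$ is bounded, so $\chi$ vanishes on no interval. Repeating the argument with $\epsilon=0$, away from the zeros of $\chi$, proves (a).

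For (b), write $F^\delta(x)-\delta c_j=\delta\{F(x)-c_j\}-\nabla_ZF\cdot\delta x$, and use (a) and (F3). □

A prime denotes differentiation in $K$, and $q^\dagger=q'/q$. Let $I$ be the convex group of germs in $K$ that are integrable at infinity. Bounded elements have derivatives in $I$, and $q^\dagger\in I$ exactly when $q\asymp1$. If $q$ lies between two powers of $t$, then $q^\dagger\preceq1/t$. In inequalities, $I$ stands for some element of $I$.

Two positive infinite elements are *comparable* if each is below a power of the other. A differential subfield of $K$ that is finitely generated over $\mathbb R$ has finite transcendence degree. It therefore has finitely many comparability classes.

### 4.2. *Barriers*

Let $\Phi$ be a polynomial over $K$ and let $0<b\in K$. Consider a continuous, piecewise $C^1$ curve $z(t)$ whose one-sided derivatives satisfy

$$|\dot z-\nabla\Phi(z)|\le R(z),\qquad R(x)=Ct^{-\kappa}\{|\nabla\Phi(x)|+(|x|+b)/t\}. \tag{6}$$

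Assume that $|z|$, $b$ and $1/b$ are bounded by powers of $t$. If $q\in K$ lies between two powers of $t$, then $z/q$ satisfies the same conditions, with $b/q$ and the potential $\Phi(qx)/q^2-q^\dagger|x|^2/2$. We call this *rescaling*.

A point $x\in K^m$ is *bad* for a rational function $g$ over $K$ if

$$\nabla g(x)\cdot\{\nabla\Phi(x)-x'\}\le|\nabla g(x)|R(x).$$

*Proposition 6.* Let $Z\subset K^m$ be cut out of a closed ball by weak polynomial inequalities, and suppose that $z(t)$ eventually lies in $Z$. Let $g$ be a rational function whose denominator does not vanish on $Z$. If no bad point of $Z$ has $g(x)\in[\alpha,\beta]$, then either eventually $g(z(t))<\alpha$ or eventually $g(z(t))>\beta$.

*Proof.* Let $h(t,e)$ be the minimum of $\partial_tg+\nabla g\cdot\nabla\Phi-|\nabla g|R$ over $Z\cap\{g=e\}$, with value $+\infty$ on empty levels. It is definable over $K$ and lower semicontinuous. The function $G(t)=g(z(t))$ satisfies $\dot G\ge h(t,G)$. For $x\in K^m$ we have $g(x)'=\partial_tg+\nabla g\cdot x'$. The hypothesis therefore gives

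$$h(t,e)>e'\qquad\text{for all }e\in K\cap[\alpha,\beta]. \tag{7}$$

Divide $[\alpha,\beta]$ by elements of $K$ into strips on which $h$ is infinite or $C^1$ in $(t,e)$. By inequality (7), $G$ eventually crosses their edges only upwards. If the conclusion fails, $G$ eventually stays in one open strip, where $h$ is finite.

Let $y(t)$ solve $\dot y=h(t,y)$ and agree with $G$ at some late time. Then $y\le G$ afterwards. By inequality (7) and semicontinuity, $y$ cannot reach the lower edge. Thus it stays in the strip for ever. Again by inequality (7), $y-e$ has an eventually constant non-zero sign for every $e\in K$. The definable functions of $y$ therefore form a Hardy field of transcendence degree 1 over $K$. This contradicts maximality. □

For $\lambda\in K$ with $\lambda\preceq1/t$, put $E_\lambda(x)=\Phi(x)-\lambda|x|^2/2$. Let $x$ be bad for $E_\lambda$, and write $r=|x|$. If $r\le q$ and $q\succeq b$, then $x'-q^\dagger x=q(x/q)'$ has entries in $qI$. Also $R(x)\le o(1)|\nabla E_\lambda(x)|+qI$. Hence

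$$|\nabla E_\lambda(x)|\le(2|q^\dagger-\lambda|+I)\,q. \tag{8}$$

If $r\succeq b$ and $|\nabla E_\lambda(x)|/r\notin I$, the same computation with $q=r$ gives

$$|\nabla E_\lambda(x)|^2\le2(r^\dagger-\lambda)\,x\cdot\nabla E_\lambda(x). \tag{9}$$

Suppose that the curve eventually lies in a closed ball whose bad points all satisfy $|x||\nabla E_\lambda(x)|\le\eta$, where $0<\eta\in K$. Propositions 5(a) and 6 then give

$$E_\lambda(z(t))=c_j+O(\eta) \tag{10}$$

for one of the constants $c_j$ belonging to $E_\lambda$ on $K^m$.

### 4.3. *Leading Terms*

*Proposition 7.* Suppose that $b\preceq1$ and that $z=O(q)$ for every $q\succ1$ in $K$. Then $z$ has finite length, and its distance from its limit is bounded by an infinitesimal element of $K$.

*Proof.* Let $K_0$ be the real closure of the differential field generated over $\mathbb R$ by $t$, $t^\kappa$, $b$ and the coefficients of $\Phi$. Choose $\ell$ in its lowest comparability class, and put $s=\ln\ell$. Each infinitesimal of $K_0$ is $O(e^{-\eta s})$ for some real $\eta>0$. Also $s'\in K_0\setminus I$.

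The curve eventually lies in the ball of radius $\ln s$. By inequality (8), bad points for $\Phi$ in this ball have $|\nabla\Phi|\le3s'/s$. The constants of proposition 5 can be taken in $K_0$. By equation (10), there is therefore $c\in K_0$ such that $E=(\Phi-c)/s'$ satisfies $E(z(t))=O(s^{-1}\ln s)$.

To improve this bound, define over $K_0$

$$G(e)=\min\{1+|x|+|\nabla E(x)|/e:\ |E(x)|=e\},$$

with value $+\infty$ on empty levels. The element $e=1/s$ is new over $K_0$. If $G(e)$ were bounded, a minimizer $x(e)$ would be bounded, and (F2) would give $e\,\mathrm dx/\mathrm de\prec1$. Since $\nabla E\preceq e$, this contradicts $|\nabla E\cdot\mathrm dx/\mathrm de|=1$. By (F2), then, $G(e)\ge e^{-4\epsilon}$ for some rational $\epsilon>0$.

All elements of $[s^{-1-\epsilon},s^{-1/2}]$ lie in the same cut of $K_0$, so this inequality holds for them too. It gives $G(e)\ge s^{2\epsilon}$. A bad point in the ball on such a level would give $G(e)\le4s^\epsilon$. There are thus no such points, and proposition 6 shows that eventually $|E(z(t))|\le s^{-1-\epsilon}$.

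For $r\in K_0$, let $m(r)$ be the supremum of $|\partial_tE|/\{s'(1+|\nabla E|)\}$ over $|x|\le r$, $|E(x)|\le1$, or 0 if this set is empty. The identity $\partial_tE=E(x)'-\nabla E\cdot x'$ and (F3) show that $m(r)\prec1$ for bounded $r$. The definable condition $rm(r)\le1$ therefore holds for some positive infinite $r\in K_0$. This $r$ exceeds $\ln s$. Using $s$ as time, we obtain along the curve

$$\frac{\mathrm dz}{\mathrm ds}=\nabla E+o(|\nabla E|)+O(e^{-\eta s}),\qquad\frac{\mathrm dE}{\mathrm ds}\ge\tfrac12|\nabla E|^2-O(e^{-\eta s})$$

for some $\eta>0$. Hence $\int_s^\infty|\nabla E|^2=O(s^{-1-\epsilon})$. The Cauchy–Schwarz inequality on dyadic intervals bounds the length after time $s$ by $O(s^{-\epsilon/2})$. □

*Proposition 8.* If $z/b$ is unbounded, then for some positive $q\succ b$ in $K$ the curve $z/q$ has finite length and a non-zero limit.

*Proof.* Let $\mathcal U$ consist of the positive $q\in K$ for which $z/q$ is bounded, and let $\mathcal D$ consist of the other positive elements. Then $\mathcal D^\dagger<\mathcal U^\dagger$ is a cut of $K$. It is invariant under translation by $I$, and it lies between two real multiples of $1/t$.

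Call this cut an *edge* if a translate of it lies immediately above or immediately below a convex subgroup $H$. In that case $H$ is the group of translations preserving the cut, so $H\supset I$ and $1/t\notin H$. We rescale so that the cut itself adjoins $H$.

If $H=I$, then $\mathcal D$ is $\{q\prec1\}$ or $\{q\preceq1\}$. Proposition 7 excludes the second possibility. It also excludes a zero limit, which proves the assertion in this case. We show that no other case occurs.

*Step 1: two rates at an edge.* If the cut is an edge with $H\ne I$, there is a positive $g\succ1$ with

$$\mu=g^\dagger\in H,\qquad\Lambda=g\mu\notin H. \tag{11}$$

To see this, take a positive $g_0\succ1$ with $g_0^\dagger\in H$. In the differential field generated by $t$ and $g_0$, choose a positive $h\succ1$ with $h^\dagger\notin H$ in the lowest possible comparability class. Since $(h^{-\epsilon})'\in I$, the infinite element $g_1=h^\dagger/g_0^\dagger$ is $\prec h^\epsilon$ for every real $\epsilon>0$. Thus $g_1^\dagger\in H$, and $g=g_0g_1$ will do. Both $\mathcal D$ and $\mathcal U$ are invariant under multiplication by powers of $g$.

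*Step 2: a lower bound for the gradient.* Adjoin to $K$ an element $\rho$ with $\mathcal D<\rho<\mathcal U$; it is new. No $w\in K\langle\rho\rangle$ lies between $\mathcal D^\dagger$ and $\mathcal U^\dagger$. Otherwise (F2) would make the cut an edge with $H=\{a\in K:a\prec w_1\}$, where $w_1\asymp a_0\rho^l$ and $l\ne0$. This group is invariant under multiplication by $g$, contrary to (11).

Apply proposition 5(b) over $K\langle\rho\rangle$ to $\Phi(\rho\,\cdot)$ on the unit sphere, with $\delta=\rho\,\mathrm d/\mathrm d\rho$. For $|x|=\rho$, the number $x\cdot\nabla\Phi(x)$ differs from some $\delta c_j$ by at most a real multiple of $\rho$ times the tangential gradient of $\Phi$. Hence, for a real $c\in(0,1)$ and all $\lambda$,

$$|\nabla E_\lambda(x)|\ge c\rho\min_j|\lambda-\delta c_j/\rho^2|.$$

None of the $\delta c_j/\rho^2$ fills the cut. By transfer there are $q_0\in\mathcal D$ and $q_3\in\mathcal U$ with

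$$|\nabla E_\lambda(x)|\ge c|x|\min(\lambda-q_0^\dagger,\ q_3^\dagger-\lambda)\qquad(q_0\le|x|\le q_3). \tag{12}$$

We may take $q_0\ge b$, and $q_3$ below a power of $t$.

*Step 3: the cut is not an edge.* There are $\lambda_1\in\mathcal D^\dagger$ and $\lambda_2\in\mathcal U^\dagger$ with

$$\Delta=\lambda_2-\lambda_1\le(c/8)\min(\lambda_1-q_0^\dagger,\ q_3^\dagger-\lambda_2).$$

For instance, suppose that the midpoint of $q_0^\dagger$ and $q_3^\dagger$ lies in $\mathcal U^\dagger$. The set $\{a\ge0:q_0^\dagger+a\in\mathcal D^\dagger\}$ is not closed under multiplication by $1+c/16$, since the cut is not an edge. This provides $\lambda_1$ and $\lambda_2$. The other case is symmetric. Note that $\Delta\notin I$.

Choose $q_i>0$ with $q_i^\dagger=\lambda_i$ and with $|z|\le q_2$ eventually. For $q_1\le|x|\le q_2$, inequality (12) gives $|\nabla E_{\lambda_i}|\ge8\Delta|x|$. At a bad point, inequality (9) would give the upper bound $4\Delta|x|$. Thus the bad points in the ball of radius $q_2$ have $|x|\le q_1$.

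By (8) and (10), each of $E_{\lambda_1}(z(t))$ and $E_{\lambda_2}(z(t))$ is within $O(\Delta q_1^2)$ of an element of $K$. Subtraction gives $|z|^2=w+O(q_1^2)$ with $w\in K$. If $w\preceq q_1^2$, then $q_1\in\mathcal U$. Otherwise $|z|\sim\sqrt w$, and the cut is an edge. Both are contradictions.

*Step 4: the cut is an edge with $H\ne I$.* Shrink $[q_0,q_3]$ so that $|q_0^\dagger|,|q_3^\dagger|\le\Lambda$. Let $J=[q_0^\dagger+\mu,\ q_3^\dagger-\mu]$, an interval that straddles the cut.

Apply (8) and (10) to $\Phi$ on balls with radii in $\mathcal U$. There are finitely many $c_j$, so one of them serves for all radii; subtract it from $\Phi$. Then $\Phi(z(t))=O(\Lambda q^2)$ for all $q\in\mathcal U$. Replacing $q$ by $q/g$ gives

$$E_\lambda(z(t))=o(\mu q^2)\qquad(q\in\mathcal U,\ \lambda\in J\cup\{0\}). \tag{13}$$

Choose $q_1\in\mathcal D$ and $q_2\in\mathcal U$ in $[q_0,q_3]$ so that each $c_j$ satisfies $|c_j|\le\Lambda q_1^2$ or $c_j\succ\Lambda q_2^2$. The curve eventually lies in $Z=\{|x|\le q_2,\ |\Phi|\le\Lambda q_2^2\}$. Let $x\in Z$ be bad for $E_\lambda$, with $\lambda\in J$, and put $\bar r=\max(|x|,q_1)$. Inequality (8) and proposition 5(a) give

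$$|\nabla\Phi(x)|\le6\Lambda\bar r,\qquad|\Phi(x)|\le C\Lambda\bar r^2, \tag{14}$$

where $C$ does not depend on $q_1$ or $q_2$.

Points obeying these bounds nearly satisfy Euler's identity. Indeed, let $x\in K\langle\rho\rangle^m$ obey them with $|x|=\bar r=\rho$. Then

$$\frac{x\cdot\nabla\Phi-2\Phi}{\Lambda\rho^2}=\delta\Big(\frac{\Phi(x)}{\Lambda\rho^2}\Big)-\frac{\nabla\Phi}{\Lambda\rho}\cdot\delta\Big(\frac x\rho\Big).$$

A bounded new element of $K\langle\rho\rangle$ is $\prec g^{-3}$, by the invariance noted in step 1. By (F2), so is the right-hand side. After shrinking $[q_1,q_2]$, transfer shows that bad points of $Z$ with $r=|x|\ge q_1$ satisfy

$$|x\cdot\nabla E_\lambda-2E_\lambda|\le\mu r^2/g^2 .$$

At these points $|r^\dagger-\lambda|\le3g\mu$ and $|\nabla E_\lambda|\ge c\mu r$. Inequalities (9) and (14) therefore give

$$(r^\dagger-\lambda)E_\lambda>0,\qquad\mu r^2/g\preceq E_\lambda\preceq g\mu r^2.$$

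Now suppose that a bad point of $Z$ has $E_\lambda=\pm\mu\sigma^2$, with $\sigma\ge gq_1$. By (14), $r\ge q_1$. Hence $\sigma/g\prec r\prec g\sigma$, and $|r^\dagger-\sigma^\dagger|<\mu$. We conclude that

$$\text{the level }E_\lambda=\pm\mu\sigma^2\text{ has no bad point in }Z\text{ if }\lambda\in J,\ \sigma\ge gq_1,\ \pm(\lambda-\sigma^\dagger)\ge\mu. \tag{15}$$

Put $\sigma_0=2gq_1$ and $\lambda_-=\sigma_0^\dagger+2\mu\in J\cap\mathcal D^\dagger$. Take $\lambda_+\in J\cap\mathcal U^\dagger$, and define

$$Y(x)=2\{\Phi(x)-\mu\sigma_0^2\}/(|x|^2+q_1^2).$$

For $\lambda\in[\lambda_-,\lambda_+]$, the level $Y=\lambda$ is a level $E_\lambda=\mu\sigma^2$ with $\sigma\sim\sigma_0$. On it, $\nabla Y$ is a positive multiple of $\nabla E_\lambda$. By (15) and proposition 6, eventually $Y>\lambda_+$ along the curve or eventually $Y<\lambda_-$.

In the first case, $E_{\lambda_+}>\mu(gq_1)^2$. Choose $\sigma_2\in\mathcal U$ with $\sigma_2^\dagger\le\lambda_+-2\mu$. By (15) and proposition 6, eventually $E_{\lambda_+}>\mu\sigma_2^2$. This contradicts (13).

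In the second case, put $\lambda=\lambda_-+\mu$ and choose $\sigma_1\in\mathcal D$ with $\sigma_1^\dagger=\lambda+2\mu$. Statement (15) covers all levels $-\mu\sigma^2$ with $\sigma_1\le\sigma\le q_2$. By (13) and proposition 6, eventually $E_\lambda>-\mu\sigma_1^2$. But $Y<\lambda_-$ gives $E_\lambda\le2\mu\sigma_0^2-\mu|z|^2/2$. Thus $z=O(\sigma_1)$, contradicting $\sigma_1\in\mathcal D$. □

### 4.4. *Proof of Proposition 3*

Let $p$ range over the vectors of $K^m$ with $p\preceq t^{-\gamma}$, so that $p'\preceq t^{-1-\gamma}$. Put $b=t^{-1-\gamma-\kappa}$. For $z=a-p$ we have

$$|\dot a|^\nu+t^{-4}=O(t^{-\kappa}|\dot z|+t^{-1-\kappa}b).$$

It follows that $z$ satisfies (6) with $\Phi(x)=f(p+x)-B(p)p'\cdot x$.

Suppose that the proposition is false. For every $p$, proposition 8 gives $q_p\succ b$ such that $(a-p)/q_p$ has finite length and a limit of norm $\frac12$. Adding this leading term to $p$ produces a scale $\prec q_p$, so there is no smallest scale. A statement holds *for deep $p$* if it holds whenever $q_p$ is below some fixed scale of this family. We shall construct a field forbidden by (F4).

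*Step 1: a generalized limit point.* For each $p$ and each positive $\varphi\in K\setminus I$, consider the set of times at which the right derivative of $(a-p)/q_p$ has norm at most $\varphi$. Finite intersections of these sets are unbounded, because the lengths are finite and $\varphi$ is not integrable. Take an ultrafilter containing these sets and all half-lines $(t_0,\infty)$. The corresponding ultrapower of $\mathbb R$ contains $K$ and the classes $\xi,\dot\xi$ of $a,\dot a$.

Let $\hat K$ be a maximal immediate extension of $K$. It is real closed, and nested valuation balls in it have a common point (Kaplansky, 1942). Embed both fields over $K$ in one real closed field $\Omega$, and put

$$I^*=\{w\in\Omega:w\prec\varphi\text{ for all }\varphi\in K\setminus I\},\qquad\mathfrak m=\{w\in\Omega:w\prec q_p\text{ for all }p\}.$$

Write $\equiv$ for congruence modulo $q_pI^*$. For every $p$,

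$$|\xi-p|\asymp q_p,\qquad\dot\xi\equiv p'+q_p^\dagger(\xi-p). \tag{16}$$

The balls $\{x:x-p\preceq q_p\}$ are nested. Thus $\xi+\mathfrak m^m$ meets $\hat K^m$. It does not meet $K^m$.

*Step 2: a graph of least dimension.* Choose $u\in\hat K^m\cap(\xi+\mathfrak m^m)$ of least transcendence degree $n\ge1$ over $K$. It lies on an $n$-dimensional manifold definable over $K$. Select $n$ coordinates $\bar u$ by taking a largest minor of the tangent space. Then $u=\pi(\bar u)$, where $\pi$ is a smooth graph map on an open set, definable over $K$, whose differential is bounded by a real number.

Every set definable over $K$ that contains $\bar u$ contains a ball about $\bar u$ of some radius $q_p$. To prove this, we may shrink the set to an open subset of the domain of $\pi$. Suppose that the distance from $\bar u$ to its boundary lies in $\mathfrak m$. Lift a shortest segment to the boundary by $\pi$. The lift ends at a point of $\hat K^m\cap(u+\mathfrak m^m)$ in the frontier of the graph. That frontier has dimension below $n$, contradicting minimality.

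Consequently all points of $\bar u+\mathfrak m^n$ satisfy the same definable conditions over $K$. Replace $u$ by a point of the graph in $\Omega^m$ nearest to $\xi$. Then $k=K\langle u\rangle$ is still a proper immediate extension of $K$. The vector $y=\xi-u\in\mathfrak m^m$ is normal to the graph.

*Step 3: derivations of $k$.* Let $\delta_i=\partial/\partial\bar u_i$, acting trivially on $K$, and put $T_i=\delta_iu$. Let $\partial_p$ be the derivation that extends that of $K$ and annihilates $\zeta=(\bar u-\bar p)/q_p$. For each $w\in k$ and for deep $p$,

$$q_p\delta_iw\preceq w,\qquad\text{and}\quad\partial_pw\in I^*\ \text{ if }w\preceq1. \tag{17}$$

Indeed, regard $w\ne0$ as a function of $\bar u$. By step 2 and immediacy, on some ball it is smooth, lies within a factor 2 of an element of $K$, and has pure second derivatives of constant sign. Monotonicity of the first derivatives gives the first estimate on the ball of half the radius. For deep $p$, this smaller ball contains $\{|\zeta|\le1\}$.

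If $w\preceq1$, then $w$ and $\nabla_\zeta w$ are bounded for $|\zeta|\le1$. At such points $\zeta\in K^n$, the time derivative at fixed $\zeta$ is $w(\zeta)'-\nabla_\zeta w\cdot\zeta'\in I$. Fact (F3) and transfer give the second estimate.

The last argument also applies to $(u-p)/q_p$ for deep $p$, because $\pi$ has bounded differential. Thus

$$\partial_pu\equiv p'+q_p^\dagger(u-p). \tag{18}$$

Let $V$ be a matrix over $k$ whose columns are an orthonormal basis of the normal space. Choose $p_0$ so deep that (18) holds at $p_0$, and that (17) holds there for the entries of $V$ and the $T_i$. The exponents $\lim\ln q_p/\ln t$ are bounded below. We may therefore also require that $q_p/q_{p_0}\succeq t^{-\kappa/2}$ for all $p$.

Translate and rescale so that $p_0=0$ and $q_{p_0}=1$, and let $\Phi$ be the resulting potential. Now $\delta_iV$ is bounded, while $\dot\xi$, $\partial_0u$ and $\partial_0T_i$ have entries in $I^*$. By (6), $\dot\xi-\nabla\Phi(\xi)\preceq t^{-1-\kappa}$, which belongs to every $q_pI^*$. Hence $\nabla\Phi(\xi)$ has entries in $I^*$. By (16) and (18), for deep $p$,

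$$\nabla\Phi(\xi)\equiv\partial_pu+q_p^\dagger y. \tag{19}$$

*Step 4: the tangential velocity can be chosen in $k$.* Write $y=V\eta$ and $r=|y|$. There are two cases.

(i) If $r\le b_1$ for some positive $b_1\in K\cap\mathfrak m$, put $k_1=k$, $\lambda=b_1^\dagger$ and $Z=k_1^{m-n}$.

(ii) Otherwise $r$ is new over $k$. Put $k_1=k\langle r\rangle$ and $\lambda=0$, let $Z$ be the sphere of radius $r$, and set $\delta_ir=0$.

In both cases, all ratios $\delta_iw/w$ with $0\ne w\in k_1$ lie in the proper convex group

$$\mathcal M=\{w\in k_1:w\preceq1/q_p\text{ for some }p\}.$$

In case (i) this is (17). In case (ii), $w\asymp a_0r^l$ with $a_0\in K$. The corresponding two-sided bound, smoothness and the signs of the $\delta_i^2w$ persist on an interval around $r$. Its endpoints can be chosen in $K$, since $r$ is new and $k$ is immediate. Persistence on this interval is a definable condition on $\bar u$, so it holds on a ball by step 2. The proof of (17) then applies.

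Consider the polynomial

$$F(x)=\Phi(u+Vx)-\partial_0u\cdot Vx-\lambda|x|^2/2 .$$

The vector $\partial_pu-\partial_0u$ is tangent to the graph. Thus (19) gives $\nabla F(\eta)\equiv(q_p^\dagger-\lambda)\eta$. In case (i) the right-hand side has norm at most $q_p|(b_1/q_p)'|\in q_pI$. In case (ii) it is normal to the sphere. In either case $\nabla_ZF(\eta)\equiv0$ for deep $p$.

Since $\delta_i$ commutes with $\partial_0$,

$$F^{\delta_i}(\eta)=\nabla\Phi(\xi)\cdot T_i+\{\nabla\Phi(\xi)-\partial_0u\}\cdot(\delta_iV)\eta-\partial_0T_i\cdot y\equiv\partial_pu\cdot T_i .$$

Transfer proposition 5(b) to $\Omega$, and note that $M_0r\preceq1$. We obtain $\tilde w_i\in k_1$, independent of $p$, with $\tilde w_i\equiv\partial_pu\cdot T_i$ for deep $p$. The right-hand side lies in $k$. In case (ii), replace $\tilde w_i$ by its best approximation from $k$, as given by (F2). In both cases we obtain $w_i\in k$ with

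$$w_i\equiv\partial_pu\cdot T_i\qquad\text{for deep }p. \tag{20}$$

*Step 5: the contradiction.* The Gram matrix of the $T_i$ is at least the identity. Hence there is a derivation $\partial=\partial_0+\sum\alpha_i\delta_i$ of $k$ with $\partial u\cdot T_i=w_i$ for each $i$. By (20), $\partial-\partial_p$ is a combination of the $\delta_i$ with coefficients in $q_pI^*$. By (17), $\partial$ sends every bounded element of $k$ into $I^*$.

Let $w\in k$ be non-zero with $w\not\asymp1$. By immediacy, $w=a_0h$ with $a_0\in K$ and $h\asymp1$. Then $\partial w/w\in a_0^\dagger+I^*$, and $a_0^\dagger\notin I$. Thus $\partial w\ne0$, and $\partial w>0$ when $w$ is positive and infinite. Every bounded element is a real number plus an infinitesimal, so the constants of $\partial$ are exactly $\mathbb R$. This contradicts (F4). □

## 5. GLOBAL EQUIVALENCE OF ALGORITHMS

To enforce ascent, Lange (1995) replaced $N(\theta)$ by the point $A(\theta)$ that maximizes $Q(\cdot|\theta)$ on the segment from $\theta$ to $N(\theta)$. This map is continuous but need not be differentiable. Our local result was formulated to cover it.

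*Proposition 9.* In addition to the assumptions of Section 3, suppose that $L$ is real analytic and that all sets $\{L\ge c\}$ are compact. Every sequence generated by $M$ or $A$ converges to a stationary point. If the convergence is not superlinear, then for each $\varepsilon>0$ its tail is followed, in the sense of inequality (1), by a sequence of each of the maps $M$, $N$ and $A$.

*Proof.* The log-likelihood is non-decreasing along the sequence. By compactness and proposition 4 of Lange (1995), there is a stationary limit point $\theta^\infty$. Near it put $d=N(\theta)-\theta$. For $0\le\alpha\le1$,

$$\frac{\mathrm d}{\mathrm d\alpha}Q(\theta+\alpha d\,|\,\theta)=-(1-\alpha)\,d^*\,\mathrm d^{20}Q(\theta|\theta)\,d+O(|d|^3).$$

The best step length is therefore $1+O(|d|)$, and $A$ has order 2.

The second inequality in (5) holds while the sequence is near $\theta^\infty$. Summing it from a sufficiently late iterate close to $\theta^\infty$ shows that the sequence stays nearby and has finite length. It therefore converges to $\theta^\infty$, and proposition 4 above applies with $\nu=2$. □

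The convergence assertion is the standard Łojasiewicz argument. The pairing of the sequences is the new part.

## 6. DISCUSSION

In an analytic model, the EM and EM gradient algorithms have the same possible error sequences at a stationary point, up to asymptotic equality and apart from superlinear ones. This includes rates, leading constants and directions of approach. Since the log-likelihoods of partners interlace, they reach any sufficiently small tolerance at iteration numbers differing by at most one. Further inner Newton steps improve the bound (3), but the first already makes the lag vanish. Section 2.2 shows that no order of accuracy below 2 does so in every analytic model.

The proofs apply equally to any smooth minorizing surrogate with negative definite Hessian. They have several limitations. The partner is constructed only from a late iteration onwards, and the argument gives no bound on that iteration. We do not claim that the partner depends continuously on the starting point. Limits on the boundary of the parameter domain are not covered, nor are smooth models in which convergence is slower than every power of $n$.
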